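# TRUE GLOBAL CONVERGENCE FOR REFORMULATIONS OF MONOTONE VARIATIONAL INEQUALITIES: A SMOOTH CONSTRUCTION AND A SUBANALYTIC OBSTRUCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method for monotone variational inequalities is truly globally convergent if, from any initial point, the whole sequence of iterates converges to a solution whenever one exists. We ask whether this can be achieved by applying a general descent method to an unconstrained merit function built from $x$, $F(x)$, and auxiliary variables. For every nonempty closed convex domain, a $C^\infty$ merit function is constructed on which all gradient-related methods with monotone Armijo line search are truly globally convergent, for all $C^1$ monotone operators on $\mathbb R^n$. No bounds on the solutions, Lipschitz constants, or regularity conditions are needed. On the other hand, if the domain has dimension at least three, no $C^1$ subanalytic merit function has this property, even for steepest descent. For each such function, in particular for each semialgebraic or analytic one, there are a $C^\infty$ monotone operator and an initial point for which the iterates are bounded and do not converge.

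**Key words.** variational inequalities, complementarity, reformulation, descent methods, convergence of iterates, subanalytic functions

**AMS subject classifications.** 90C33, 90C30, 32B20

## 1. Introduction.

This paper concerns the variational inequality problem $VIP(F,\Omega)$: find $x\in\Omega$ such that
$$\langle F(x),x'-x\rangle\ge 0\quad\forall\,x'\in\Omega. \tag{1.1}$$
Here $\Omega\subset\mathbb R^n$ is nonempty, closed, and convex, and $F:\mathbb R^n\to\mathbb R^n$ is monotone and continuously differentiable. A reformulation hands (1.1) over to a general minimization algorithm. We want to know whether this can be done so that the algorithm always converges to a solution.

The difficulties are already visible when $\Omega=\mathbb R^n$ and one minimizes $|F(x)|^2$. Even if the system $F(x)=0$ is solvable, three things can go wrong.

(1) A limit point may be stationary without being a solution.

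(2) The iterates may escape to infinity.

(3) The iterates may approach the solution set without converging.

The first difficulty disappears with a suitable merit function; see [10] for complementarity problems. Andreani and Martínez [3] removed the first two together, by reducing a problem on a generalized box to one on a simplex. Their reduction requires known bounds for some solution. The methods of Solodov and Svaiter [15, 16] avoid all three difficulties, assuming only that a solution exists. This property is called *true* global convergence. Those methods rely on separating hyperplanes rather than on descent for a fixed objective function. The paper [3] closes by asking when algorithms for reformulations have the same property.

The partial answers known to us restrict the operator or specialize the algorithm. If $\Omega=\mathbb R^n$ and $F$ is the gradient of a convex function, steepest descent on that function is truly convergent [7]. Descent on gap functions converges under strong monotonicity; see [9] and, for recent work, [2]. Bounded descent sequences converge when the whole objective, including $F$, is analytic or semialgebraic [1, 4]. Other methods change the merit function during the run [17], or control a regularization variable through a special Newton iteration [13, 18]. On the negative side, descent trajectories of smooth functions can spiral forever [1]. Bolte and Pauwels [6] constructed convex functions for which the Newton flow, or steepest descent with exact line search, fails to converge. These examples do not exclude convergence for a better choice of merit function.

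We prove two results about unconstrained reformulations that use one value of $F$.

The first is that every domain has a $C^\infty$ reformulation on which every gradient-related method with monotone Armijo line search is truly convergent. The same reformulation serves all $C^1$ monotone operators, including those with unbounded solution sets.

The second is that no $C^1$ subanalytic reformulation can do this when $\dim\Omega\ge3$, however many auxiliary variables it has. This covers the Fischer–Burmeister function, its penalized version [8], the implicit Lagrangian, and the D-gap function on a semialgebraic domain (see [9]). It also covers the safeguarded Newton method of [3] with monotone line search. Thus, although a semialgebraic *objective* forces bounded descent sequences to converge, a reformulation that works for all smooth monotone operators on such a domain cannot be semialgebraic.

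Section 2 defines the reformulations and algorithms under study. The positive result is proved in section 3 and the negative result in section 4. Section 5 discusses their scope. Norms are Euclidean, $t_+=\max\{t,0\}$, and $c,C$ denote positive constants that may change from line to line.

## 2. Reformulations and descent methods.

A *reformulation* for $\Omega$ is a $C^1$ function $\varphi:\mathbb R^n\times\mathbb R^n\times\mathbb R^{n'}\to[0,\infty)$, with $n'\ge0$, such that, for all $x$ and $y$,
$$\varphi(x,y,w)=0\text{ for some }w\iff x\in\Omega\text{ and }\langle y,x'-x\rangle\ge0\ \ \forall\,x'\in\Omega. \tag{2.1}$$
Given $F$, we write $z=(x,w)$ and consider the problem
$$\text{Minimize }\ \Phi(z)=\varphi(x,F(x),w). \tag{2.2}$$
The solutions of (1.1) are the $x$-components of the zeros of $\Phi$.

Fix $\alpha,\gamma\in(0,1)$ and $0<\beta_1\le\beta_2$. If $\nabla\Phi(z^k)=0$, we set $z^{k+1}=z^k$. Otherwise we proceed as follows.

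**ALGORITHM 2.1** (gradient-related descent).

*Step 1. Choose $d^k$ such that*
$$\langle d^k,\nabla\Phi(z^k)\rangle\le-\gamma|d^k||\nabla\Phi(z^k)|,\qquad \beta_1|\nabla\Phi(z^k)|\le|d^k|\le\beta_2|\nabla\Phi(z^k)|.$$

*Step 2. Set $t=1$. While $\Phi(z^k+td^k)>\Phi(z^k)+\alpha t\langle d^k,\nabla\Phi(z^k)\rangle$, replace $t$ by a number in $[0.1t,0.9t]$. Then set $z^{k+1}=z^k+td^k$.*

It is classical that all limit points are stationary [5, section 1.2]. With $\Phi_k=\Phi(z^k)$ and $\Delta^k=z^{k+1}-z^k$, we also have
$$\Phi_k-\Phi_{k+1}\ge\alpha\gamma|\nabla\Phi(z^k)||\Delta^k|,\qquad|\Delta^k|\le\beta_2|\nabla\Phi(z^k)|. \tag{2.3}$$

An implementation of Algorithm 2.1 is of *gradient type* if it has two properties.

(a) It is deterministic, and its decisions depend on $F$ only through the germs of $F$ at the iterates and trial points visited so far.

(b) There is $\beta_3>0$, independent of $F$, such that $d^k$ is a negative multiple of $\nabla\Phi(z^k)$ whenever $|\nabla\Phi(z^k)|^2<\beta_3\Phi_k$.

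Steepest descent, with or without safeguarded spectral scaling, is of gradient type. So is Algorithm 5.1 of [3] with memory parameter $\nu=0$. There $\Phi$ is a sum of squares, and the Newton direction satisfies $\langle d,\nabla\Phi\rangle=-2\Phi$. Hence it passes the test $|d|\le\beta_2|\nabla\Phi|$ only if $|\nabla\Phi|^2\ge2\Phi/\beta_2$, and otherwise the negative gradient is used.

## 3. A truly convergent smooth reformulation.

**THEOREM 3.1.** *For every nonempty closed convex $\Omega\subset\mathbb R^n$ there is a $C^\infty$ reformulation, with $n'=n+2$, such that the following statements hold for every $C^1$ monotone $F:\mathbb R^n\to\mathbb R^n$.*

(i) *Every stationary point of $\Phi$ is a zero of $\Phi$.*

(ii) *If $VIP(F,\Omega)$ has a solution, every sequence generated by Algorithm 2.1 converges to a zero of $\Phi$. In particular, $x^k$ converges to a solution.*

(iii) *If there is no solution, every such sequence satisfies $|z^k|\to\infty$.*

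We begin with a merit function for a system of equations, with unknown $\zeta\in\mathbb R^N$ and residual $M\in\mathbb R^N$. It has two more scalar variables, $s$ and $u$. Define
$$\lambda=\sqrt{1+|\zeta|^2},\qquad m=\lambda|M|+\langle\zeta,M\rangle,\qquad r=M+s\zeta,\qquad f(m)=\tfrac m2e^{-1/m},$$
with $f(0)=0$. For $s>0$ let
$$W=\frac u{s^2}-\sin(s^{-6}),\qquad Q=s^{25}(1+W^2)e^{|r|^2},$$
and let $Q=0$ for $s\le0$. Finally, set
$$q=A^2+B^2+Q,\qquad A=(f(m)-s)_+,\qquad B=(|u|-s^2)_+. \tag{3.1}$$
The function $q(\zeta,M,s,u)$ is $C^1$. It vanishes exactly when $M=0$ and $s=u=0$.

As in [13, 18], a Tikhonov parameter $s$ is one of the unknowns. Here, however, the algorithm gives it no special treatment. The term $A^2$ keeps $s$ from vanishing too early. The factor $1+W^2$ creates a valley $u=s^2\sin(s^{-6})$ of infinite length. Such valleys are familiar from counterexamples to convergence [1]. We use this one to slow down $s$, so that $\zeta$ has time to solve the regularized equation $r=0$.

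Let $a=\nabla_Mq$ and $b=\nabla_\zeta q$, and define
$$\Gamma=\max\{|q_s|,\ |q_u|,\ \langle a,b\rangle/|a|\},$$
where the quotient is zero if $a=0$. If $s>0$ and $B>0$, then $u$ and $W$ have the same sign. Therefore
$$|q_u|=2B+\frac{2Q|W|}{s^2(1+W^2)},\qquad q_s=-2A-4sB+Q_s, \tag{3.2}$$
where the terms involving $Q$ are absent for $s\le0$.

**LEMMA 3.2.** *The function $\Gamma$ is continuous, and it is positive wherever $q>0$. If $m\ge c_0\lambda|M|$, with $0<c_0\le1$, then*
$$\Gamma\ge\frac{c_0}2\left(\frac{Amf'(m)}\lambda+Qs|r|\right). \tag{3.3}$$

*Proof.* Put $\varepsilon=|M|/\lambda$ and, for $M\ne0$, $e=\zeta+M/\varepsilon$. Then
$$\nabla_Mm=e,\qquad\nabla_\zeta m=\varepsilon e,\qquad\langle e,M\rangle=m,\qquad\langle e,\zeta\rangle=m/\varepsilon-1.$$
Hence $a=a'+a''$ and $b=\varepsilon a'+sa''$, where $a'=2Af'(m)e$ and $a''=2Qr$. We take $a'=0$ if $M=0$.

If $a'$ and $a''$ are both nonzero, then $m>2s>0$ and
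$$\langle e,r\rangle=m-s+sm/\varepsilon\ge m(\varepsilon+s)/(2\varepsilon).$$
Since $|e|\le2\lambda$ and $|r|\le(\varepsilon+s)\lambda$, the cosine of the angle between $a'$ and $a''$ is at least $\vartheta=m/(4\lambda|M|)\in(0,1)$. Taking $\vartheta=1$ when one of these vectors vanishes, we obtain in all cases
$$\langle a,b\rangle\ge\vartheta\,(\varepsilon|a'|+s|a''|)\,(|a'|+|a''|). \tag{3.4}$$
As $\varepsilon|e|\ge m/\lambda$, this proves (3.3). It also shows that $a=0$ implies $b=0$. The quotient in $\Gamma$ lies in $[0,|b|]$, so it is continuous.

Suppose that $\Gamma=0$. If $s\le0$, (3.2) gives $A=B=0$, so $q=0$. If $s>0$, (3.2) and (3.4) give $B=W=0$ and $r=0$. Then $m=s|\zeta|(\lambda-|\zeta|)\le s$, so $A=0$ and $q_s=25s^{24}>0$, a contradiction. □

Now let $\mathcal M:\mathbb R^N\to\mathbb R^N$ be continuous and monotone, and suppose that it has a zero. Let $\zeta^*$ be its zero of least norm. For $s>0$, the equation $\mathcal M(\zeta)+s\zeta=0$ has a unique solution $\zeta(s)$, and, when $M=\mathcal M(\zeta)$,
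$$|\zeta(s)|\le|\zeta^*|,\qquad\lim_{s\downarrow0}\zeta(s)=\zeta^*,\qquad s|\zeta-\zeta(s)|\le|r|. \tag{3.5}$$
See [9, section 12.2]. The last inequality follows from strong monotonicity.

**LEMMA 3.3.** *Fix $\bar q,C_1>0$. The following statements hold uniformly over the points with $M=\mathcal M(\zeta)$ and $0<q\le\bar q$.*

(i) *On the set $q\lambda^{20}\ge1$, the quantity $\lambda\Gamma/q$ is bounded away from zero for large $\lambda$, and it tends to infinity as $q\to0$.*

(ii) *If $q$ is small, $q\lambda^{20}\le C_1$, and either $s\le0$ or $q\ge s^{20}$, then $\Gamma\ge c\sqrt q$.*

(iii) *If $s>0$ is small, $q\le4s^{20}$, and $\log(q/s^{25})\ge4s^4$, then $|W|\le3$ and $\Gamma/q\ge c(s^3+|W|/s^2)$.*

*Proof.* By (3.1), $s$, $u$, and $m$ are bounded, and they tend to zero with $q$. Monotonicity and the Cauchy–Schwarz inequality give $\langle\zeta,M\rangle\ge-\min\{|\zeta|,|\zeta^*|\}|M|$. Thus $m\ge c_0\lambda|M|$ for some $c_0>0$. In particular, $M$ is bounded and (3.3) applies.

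From (3.2), $\Gamma\ge c\sqrt q$ for $s\le0$. For $s>0$, differentiating $Q$ gives
$$\Gamma\ge c(A+B)-CQ(s^{-7}+\lambda|r|). \tag{3.6}$$

(i) If $s\le0$ or $B^2\ge q/3$, then $\Gamma/q\ge c/\sqrt q$. If $s>0$ and $A^2\ge q/3$, we use
$$mf'(m)=f(m)(1+1/m)\ge A(1+1/m)$$
in (3.3) to get $\lambda\Gamma/q\ge c(1+1/m)$.

In the remaining case, $Q\ge q/3$. For large $\lambda$, (3.5) gives $|r|\ge s\lambda/2$, so $\lambda\Gamma/q\ge c(s\lambda)^2$. If $s\lambda$ stays bounded, so does $r$, and then $q\le3Q\le Cs^{21}\le C\lambda^{-21}$. Hence $s\lambda\to\infty$ as $\lambda\to\infty$ with $q\lambda^{20}\ge1$. On this set $q\to0$ forces $\lambda\to\infty$, and (i) follows.

(ii) We may assume that $s>0$. Then $(s\lambda)^{20}\le C_1$, so $r$ is bounded and $Q\le Cs^{21}\le Csq$. Thus $A+B\ge\sqrt{q/2}$, while the last term in (3.6) is at most $Cs^{14}\le Cs^4\sqrt q$.

(iii) Since $B\le2s^{10}$, we have $|W|\le3$. Also, $e^{|r|^2}\le4s^{-5}$ and $\lambda\le C+|r|/s$. The last term in (3.6) is therefore at most $Cs^{-7}q\le Cs^3\sqrt q$.

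If $A^2+B^2\ge s^4q$, it follows that $\Gamma\ge cs^2\sqrt q\ge cs^{-8}q$, which suffices. Otherwise $Q\ge(1-s^4)q$, and
$$4s^4\le\log(q/s^{25})\le2s^4+W^2+|r|^2.$$
So $\max\{|W|,|r|\}\ge s^2$. By (3.2) and (3.3), $\Gamma/q\ge c(s|r|+|W|/s^2)$, and the conclusion follows. □

We return to (1.1). Let $D=I-P_\Omega$, where $P_\Omega$ is the projection onto $\Omega$, and put
$$\zeta=(x,v),\qquad M=\big(y+D(x-v),\ v+D(x-v)\big). \tag{3.7}$$
This is a form of the augmented Lagrangian operator [14]. We have $M=0$ if and only if $v=y$ and $x=P_\Omega(x-y)$.

With $y=F(x)$, (3.7) defines a continuous monotone map $\mathcal M$. Indeed, $D$ is firmly nonexpansive, so differences between two points satisfy
$$\langle\delta\mathcal M,\delta\zeta\rangle=\langle\delta F,\delta x\rangle+\langle\delta D,\delta x-\delta v\rangle+2\langle\delta D,\delta v\rangle+|\delta v|^2\ge|\delta D+\delta v|^2.$$
Through (3.7), $q$ becomes a locally Lipschitz function of $(x,y,w)$, with $w=(v,s,u)$, and it satisfies (2.1). It remains to smooth it.

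**LEMMA 3.4.** *There is a continuous function $\tilde q(x,y,w)$, of class $C^\infty$ on $\{q>0\}$, such that $|\tilde q-q|\le\min\{q/2,q^2\}$ and, for every $C^1$ monotone $F$,*
$$\big|\nabla_z[\tilde q(x,F(x),w)]\big|\ge\Gamma/2\quad\text{wherever }q>0.$$

*Proof.* Split $a=(a_1,a_2)$ and $b=(b_1,b_2)$ according to (3.7). At each point, let $\mathcal C$ be the set of vectors $\xi$ of the form
$$\xi_x=b_1+V(a_1+a_2),\quad\xi_y=a_1,\quad\xi_v=b_2+a_2-V(a_1+a_2),\quad\xi_s=q_s,\quad\xi_u=q_u,$$
with $V$ symmetric and $0\preceq V\preceq I$. This set is compact and convex, and it varies continuously with the point. It contains $\nabla q$ almost everywhere, because $D'$ is such a matrix almost everywhere. Its elements satisfy
$$\langle\xi_x,\xi_y\rangle+\langle\xi_v,a_2\rangle=\langle a,b\rangle+\langle Va_1,a_1\rangle+\langle(I-V)a_2,a_2\rangle\ge\langle a,b\rangle. \tag{3.8}$$

For an arbitrary $\xi$ and any matrix $J$ with $J+J^T\succeq0$, the Cauchy–Schwarz inequality gives
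$$|(\xi_x+J^T\xi_y,\xi_v,\xi_s,\xi_u)|\ge\max\left\{|\xi_s|,\ |\xi_u|,\ \frac{\langle\xi_x,\xi_y\rangle+\langle\xi_v,a_2\rangle}{|(\xi_y,a_2)|}\right\},$$
where the quotient is omitted if its denominator is zero. The right-hand side does not involve $J$, and by (3.8) it is at least $\Gamma$ on $\mathcal C$. By Lemma 3.2 and continuity, there is a positive continuous function $\epsilon\le\min\{q/2,q^2\}$ on $\{q>0\}$ such that the right-hand side is at least $\Gamma/2$ whenever $\operatorname{dist}(\xi,\mathcal C)\le\epsilon$.

Take a locally finite smooth partition of unity $\{\chi_i\}$ on $\{q>0\}$ with compact supports. Set $\tilde q=\sum\chi_iq_i$, where $q_i$ is a mollification of $q$. Then
$$\nabla\tilde q=\sum\chi_i\nabla q_i+\sum(q_i-q)\nabla\chi_i.$$
Since $\mathcal C$ is convex, sufficiently small mollification radii give $|\tilde q-q|\le\epsilon$ and $\operatorname{dist}(\nabla\tilde q,\mathcal C)\le\epsilon$. We put $\tilde q=0$ where $q=0$. □

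*Proof of Theorem 3.1.* Let $\theta$ be a convex $C^\infty$ function that vanishes on $(-\infty,0]$ and satisfies $0<\theta'\le1$ on $(0,\infty)$. Each function $\theta(\tilde q-1/j)$ is $C^\infty$ on the whole space. Choose $c_j>0$, with $\sum c_j\le1$, so small that the series
$$\varphi=\Theta(\tilde q),\qquad\Theta(t)=\sum_{j\ge1}c_j\theta(t-1/j),$$
converges locally uniformly with all its derivatives. Then $\varphi$ is a $C^\infty$ reformulation. Since $\Theta'>0$ on $(0,\infty)$, Lemmas 3.2 and 3.4 give (i). Limit points are stationary, so (iii) follows.

To prove (ii), we may assume that no iterate is a zero of $\Phi$. Subscripts $k$ will denote values at $z^k$. The function $\Theta$ is convex and $\Theta(t)\le t$ for $t\ge0$. Therefore (2.3) and Lemma 3.4 yield
$$\tilde q_k-\tilde q_{k+1}\ge c\Gamma_k|\Delta^k|,\qquad\log\frac{\tilde q_k}{\tilde q_{k+1}}\ge c\frac{\Gamma_k}{q_k}|\Delta^k|,\qquad|\Delta^k|\le C\sqrt{\tilde q_k}. \tag{3.9}$$
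In particular,
$$\log\frac{\lambda_{k+1}}{\lambda_k}\le\frac{|\Delta^k|}{\lambda_k}\le C\frac{q_k}{\lambda_k\Gamma_k}\log\frac{\tilde q_k}{\tilde q_{k+1}}. \tag{3.10}$$

*Step 1: $q_k\to0$, and $q_k\lambda_k^{20}$ is bounded.* Suppose that $\tilde q_k$ has a positive limit. By (3.10) and Lemma 3.3(i), the increases of $\log\lambda_k$ at iterations with large $\lambda_k$ are summable. The steps are bounded, so $\{z^k\}$ is bounded. A limit point then contradicts (i). Hence $q_k\to0$.

Put $T_k=\tilde q_k\lambda_k^{20}$ and let $k$ be large. If $T_k\ge2$, (3.10) and Lemma 3.3(i) give $T_{k+1}\le T_k$. If $T_k<2$, then $T_{k+1}\le4$, because $\Delta^k\to0$. So $\{T_k\}$ is bounded.

*Step 2: the case of finite length.* Suppose that, for all large $k$, either $s_k\le0$ or $q_k\ge s_k^{20}$. Lemma 3.3(ii) and (3.9) give
$$|\Delta^k|\le C\big(\sqrt{\tilde q_k}-\sqrt{\tilde q_{k+1}}\big).$$
Thus $\{z^k\}$ converges, and its limit is a zero of $\Phi$.

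*Step 3: one turn of the valley.* In the remaining case, there is an arbitrarily large $k_0$ with $s_{k_0}>0$ and $q_{k_0}<s_{k_0}^{20}$. Put $\sigma_j=(2\pi j)^{-1/6}$, so that $\sigma_j-\sigma_{j+1}$ is of order $\sigma_j^7$. Define $j_0$, which is large, by $\sigma_{j_0}<s_{k_0}\le\sigma_{j_0-1}$.

For $j\ge j_0$, let $l_j$ be the largest index such that $s_k>\sigma_j$ for $k_0\le k\le l_j$. It is finite because $s_k\to0$. Define
$$E_j=\log(\tilde q_{l_j}/\sigma_j^{25})\ge-\log2.$$
We claim that
$$\tilde q_{l_j}\le2\sigma_j^{20},\qquad E_{j+1}\le\max\{E_j-c\sigma_j^5,\ 5\sigma_j^4\}. \tag{3.11}$$
The first inequality holds for $j_0$, and the two inequalities for $j$ imply the first for $j+1$. So we assume the first and prove the second.

From index $l_j$ on, all steps have length $O(\sigma_j^{10})$. Let $I$ be the longest run of consecutive indices that ends at $l_{j+1}$ and on which $s_k\in(\sigma_{j+1},\sigma_j]$. It starts after $l_j$. Along it, $s_k$ traverses this interval up to $O(\sigma_j^{10})$, and $q_k\le4s_k^{20}$.

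If $\log(q_k/s_k^{25})<4s_k^4$ for some $k\in I$, then $E_{j+1}\le4\sigma_j^4+C\sigma_j^6\le5\sigma_j^4$. Otherwise Lemma 3.3(iii) applies throughout $I$. We show that, in this case,
$$\sum_{k\in I,\ k<l_{j+1}}\frac{\Gamma_k}{q_k}|\Delta^k|\ge c\sigma_j^5. \tag{3.12}$$

If these steps have total length at least $\sigma_j^2/10$, (3.12) follows from $\Gamma_k/q_k\ge c\sigma_j^3$. If not, $u_k/s_k^2$ varies by less than $1/4$ on $I$. It is then always at most $1/4$ or always at least $-1/4$. Meanwhile, $\sin(s^{-6})$ runs through a full period. Hence there is an $s$-interval of length at least $c\sigma_j^7$ on which $|W_k|\ge1/4$. The steps starting in it have total length at least $c\sigma_j^7-C\sigma_j^{10}$, and they satisfy $\Gamma_k/q_k\ge c\sigma_j^{-2}$. This proves (3.12).

By (3.9) and (3.12), $E_{j+1}\le E_j+C\sigma_j^6-c\sigma_j^5$, and (3.11) follows.

*Step 4: conclusion.* Since $\sum\sigma_j^5=\infty$ and $E_j$ is bounded below, (3.11) gives $E_{j+1}\le5\sigma_j^4$ for some large $j$. Since $\sigma_{j-1}^4-\sigma_j^4=O(\sigma_j^{10})$, this inequality persists for all larger $j$.

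For $l_j\le k\le l_{j+1}$, we now have $s_k>\sigma_{j+1}$ and
$$|r_k|^2\le\log(q_k/s_k^{25})\le E_j+C\sigma_j^6\le C\sigma_j^4.$$
By (3.5), $|\zeta^k-\zeta(s_k)|\le C\sigma_j$. As $s_k,u_k\to0$, we conclude that $z^k\to(\zeta^*,0,0)$. □

*Remark.* For nonlinear systems, that is, for $\Omega=\mathbb R^n$, one can take $\zeta=x$, $M=y$, and $\varphi=q$. Monotonicity gives $|\nabla\Phi|\ge\Gamma$ directly. So the explicit $C^1$ function (3.1), with only two auxiliary variables, has properties (i)–(iii).

## 4. Subanalytic reformulations.

The oscillating term in (3.1) is not subanalytic at $s=0$. We now show that some departure from subanalyticity is necessary. The notation of this section is independent of that of section 3.

**THEOREM 4.1.** *Let $\Omega$ be closed and convex, with $\dim\Omega\ge3$. Let $\varphi$ be a reformulation for $\Omega$ whose graph is subanalytic, and fix an implementation of Algorithm 2.1 of gradient type. Then there are a $C^\infty$ monotone operator $F:\mathbb R^n\to\mathbb R^n$ and an initial point such that $\{z^k\}$ is bounded and $\Phi(z^k)\to0$, but $\{x^k\}$ does not converge.*

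All limit points of this sequence $\{x^k\}$ solve (1.1), so the problem is solvable. In particular, Algorithm 5.1 of [3] with $\nu=0$ is not truly convergent on any simplex with at least four vertices.

The proof has three parts. We first show that, for small $F$, the algorithm follows a reduced gradient field on the zero set of $\varphi(\cdot,0,\cdot)$. Next we steer this field by means of the Jacobian of $F$. Finally, we stack infinitely many thin layers that move the iterates back and forth.

We may assume that $\Omega$ has interior points. Otherwise, we use only operators that take values parallel to the affine hull of $\Omega$ and are constant in the orthogonal directions. The orthogonal coordinates of $x$ are then treated as part of $w$. From now on we write $\varphi(z,y)$ and $x=\pi z$, with $n\ge3$. For $x\in\operatorname{int}\Omega$, the right-hand side of (2.1) means $y=0$.

On bounded boxes, $\varphi$ is globally subanalytic, or *definable* for short. We use the standard properties of this class [19, 20]. It is closed under first-order definitions, and it admits definable choice and finite decompositions into analytic cells. Infinite definable subsets of $\mathbb R$ contain intervals, and definable functions of one variable have one-sided limits. We also use the following form of Puiseux's theorem with parameters [12]; see also [19, Chapter 1].

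**(P)** *Let $f(b,\delta)$ be definable for $b$ in an open ball and small $\delta>0$. On some smaller open ball, and for small $\delta$, either $f=0$ or $f=\delta^{e}f_1(b,\delta^{1/l})$. Here $e$ is rational, $l$ is a positive integer, and $f_1$ is analytic and nowhere zero near the product of the closed ball with $\{0\}$.*

In particular, if $f$ is bounded, then $f=f_0(b)+O(\delta^\kappa)$ and $\nabla_bf=\nabla f_0(b)+O(\delta^\kappa)$ on that ball, for some $\kappa>0$.

By Baire's theorem, a bounded part of $\{z:\varphi(z,0)=0\}$ projects onto a ball in $\operatorname{int}\Omega$. Decompose a bounded, relatively open, definable part with this property into analytic cells. By Sard's theorem, we can shrink the ball so that $\pi$ is a submersion on every cell above it. Among these cells, one of largest dimension has a point outside the closures of the others. Near that point, the zero set is an analytic manifold $Z$ on which $\pi$ is a submersion.

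After shrinking $Z$, we have tubular coordinates
$$z=\zeta+\sigma,\qquad\zeta\in Z,\quad\sigma\perp T_\zeta Z,\quad|\sigma|\le\rho.$$
In this tube, $\varphi(z,y)=0$ if and only if $\sigma=0$ and $y=0$. Let $P_\zeta$ be the orthogonal projector onto $T_\zeta Z$.

**LEMMA 4.2.** *There are a nonempty open set $D$ with compact closure in $Z$, a nonempty open convex cone $K\subset\mathbb R^n\setminus\{0\}$, numbers $\kappa,\eta\in(0,1)$, and a function $\psi(\zeta,y)$ with the following properties. The function $\psi$ is smooth and positive near $\overline D\times(\overline K\setminus\{0\})$ and homogeneous of degree $a>0$ in $y$. For $\zeta\in D$ and small $y\in K$:*

(i) *there is $\sigma$ such that $\varphi(\zeta+\sigma,y)\le(1+\eta)\psi(\zeta,y)$;*

(ii) *if $\varphi(\zeta+\sigma,y)\le(1+2\eta)\psi(\zeta,y)$, then $\varphi\ge\psi/2$, $|\sigma|+|\nabla\varphi|\le|y|^\kappa$, and*
$$\Big|\log\frac\varphi\psi\Big|+|P_\zeta\nabla_z\log\varphi-\nabla_\zeta\log\psi|+|y|\,|\nabla_y\log\varphi-\nabla_y\log\psi|\le|y|^\kappa\big(1+|\nabla_z\log\varphi|\big). \tag{4.1}$$

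*Proof.* Using analytic coordinates on $Z$ and an orthonormal normal frame, we regard $\zeta$ and $\sigma$ as independent variables. Write $y=\delta\bar y$, and let $b=(\zeta,\bar y)$ range over a ball on which $\bar y\ne0$. We shrink this ball, and decrease $\kappa$, whenever necessary.

The function $\min_\sigma\varphi(\zeta+\sigma,\delta\bar y)$ is positive and tends to zero with $\delta$. By (P), it equals $\delta^a\psi(b)(1+O(\delta^\kappa))$, with $a>0$ and $\psi>0$. Since it depends only on $\zeta$ and $\delta\bar y$, the function $\psi$ extends homogeneously. This proves (i) and the bound $\varphi\ge\psi/2$. Put
$$R(b,\sigma,\delta)=\frac{\varphi(\zeta+\sigma,\delta\bar y)}{\delta^a\psi(b)}.$$
For fixed $b$, the maximum of $|\sigma|+|\nabla\varphi|$ on $\{R\le3\}$ tends to zero with $\delta$, since $\nabla\varphi$ vanishes at the zeros of $\varphi$. By (P), this maximum is $O(\delta^\kappa)$.

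Let $\mathcal A(b)$ be the set of limits in $[1,2]$ of $R$ along sequences with $\delta\to0$ and $\nabla_\sigma R$ bounded. We claim that it is finite, like the sets of asymptotic critical values in [11].

Otherwise, for some $C$, every $\tau$ in an interval is such a limit with $|\nabla_\sigma R|\le C$. Choose definably a minimizer $\sigma(\tau,\delta)$ of $|R-\tau|$ subject to this bound. Along it, $R\to\tau$ and $\sigma\to0$ as $\delta\to0$. By (P), on a subinterval, the total derivative of $R$ with respect to $\tau$ tends to $1$, whereas $\partial_\tau\sigma\to0$. This contradicts the chain rule and proves the claim.

The distance from $1$ to $(\mathcal A(b)\setminus\{1\})\cup\{2\}$ is thus a positive definable function of $b$. On a smaller ball it exceeds some $2\eta>0$. Choose definably a maximizer $\sigma(b,\delta)$ of
$$T=\frac{|R-1|+|\nabla_bR|}{1+|\nabla_\sigma R|}$$
on $\{R\le1+2\eta\}$. By (P), $\partial_b\sigma=O(\delta^\kappa)$. Moreover, along this choice,
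$$R=R_0(b)+O(\delta^\kappa),\qquad|\nabla_bR-\nabla R_0|\le C\delta^\kappa(1+|\nabla_\sigma R|),$$
and $|\nabla_\sigma R|$ is either at least $c\delta^{-\kappa}$ or bounded. In the first case $T=O(\delta^\kappa)$. In the second, $R_0(b)\in\mathcal A(b)\cap[1,1+2\eta]$, so $R_0\equiv1$, and again $T=O(\delta^\kappa)$.

Since we chose a maximizer, this bound holds throughout $\{R\le1+2\eta\}$. Differentiating the normal frame contributes only $O(|\sigma||\nabla_z\log\varphi|)$. Hence (4.1) follows, after decreasing $\kappa$ to absorb the constants. □

Fix a nonempty open set $D_0$ with compact closure in $D$, and an open ball $U\supset\pi(\overline D)$. We call a $C^\infty$ operator $F$ *small* if, on $U$,
$$F\in K\cup\{0\},\qquad|F|\le\delta_1,\qquad|F'|+|F''|\le|F|^{1-\kappa/4}. \tag{4.2}$$
The constant $\delta_1$ is fixed in the next lemma. For a small operator, $|F|^{\kappa/4}$ is $1$-Lipschitz on $U$. Consequently, $|F|$ changes by at most a factor of $2$ within distance $O(|F(x)|^\kappa)$ of $x$.

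Where $F(\pi\zeta)\in K$, let $X_F(\zeta)$ be the gradient on $Z$ of $\log\psi(\zeta,F(\pi\zeta))$. By homogeneity, $X_{\delta F}=X_F$ for $\delta>0$.

A point $z=\zeta+\sigma$ is *good* if $\zeta\in D$, $F(\pi z)\ne0$, and $\Phi(z)\le(1+2\eta)\psi(\zeta,F(\pi z))$. At a good point of a small operator, $F(\pi\zeta)\neq0$ by Lemma 4.2(ii). Iteration $k$ is *regular* if $z^k=\zeta^k+\sigma^k$ is good, $\zeta^k\in D_0$, and $|X_F(\zeta^k)|\ge2$.

**LEMMA 4.3.** *There are $\delta_1,\theta>0$ such that, if $F$ is small and iteration $k$ is regular, then $z^{k+1}$ is good, $F$ does not vanish at the trial points, $|\nabla\Phi(z^k)|\ge\Phi_k$, and, for some $\tau_k\ge0$,*
$$\zeta^{k+1}=\zeta^k-\tau_kX_F(\zeta^k)+e^k,\qquad|e^k|\le\Phi_k^\theta-\Phi_{k+1}^\theta,\qquad|\zeta^{k+1}-\zeta^k|\le\Phi_k^\theta. \tag{4.3}$$

*Proof.* The constants below do not depend on $F$. Let $\delta=|F(x^k)|$. By Lemma 4.2, $\Phi_k$ is of order $\delta^a$ and $|\nabla\Phi(z^k)|\le2\delta^\kappa$. So $\zeta^k$ and all trial points lie within $C\delta^\kappa$ of $z^k$. In this neighborhood, $\delta/2\le|F|\le2\delta$.

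Put $G=\nabla\log\Phi(z^k)=\nabla_z\log\varphi+\pi^TF'^T\nabla_y\log\varphi$. From (4.1) and (4.2),
$$|\nabla_z\log\varphi|\le2|G|+C\delta^{-\kappa/4}. \tag{4.4}$$
Moving the argument of $F$ and $F'$ from $x^k$ to $\pi\zeta^k$ changes the expression for $X_F$ by $O(\delta^\kappa\delta^{-\kappa/2})$. Hence (4.1) and (4.4) give
$$|P_{\zeta^k}G-X_F(\zeta^k)|\le C\delta^{\kappa/2}(1+|G|).$$
In particular, $|G|\ge1$ if $\delta_1$ is small. We also have $\zeta^{k+1}-\zeta^k=P_{\zeta^k}\Delta^k+O(\delta^\kappa|\Delta^k|)$.

If $\Delta^k=-\tau_kG$ is a gradient step, these estimates give $|e^k|\le C\delta^{\kappa/2}|\Delta^k|$. For any other step, $|G|^2\ge\beta_3/\Phi_k$. We then set $\tau_k=0$ and get $|e^k|\le C\Phi_k^{1/2}|G||\Delta^k|$. In both cases, with $2\theta=\min\{\kappa/(2a),1/2\}$, (2.3) yields
$$|e^k|\le C\Phi_k^{2\theta}|G||\Delta^k|\le C\Phi_k^{2\theta-1}(\Phi_k-\Phi_{k+1}).$$
For small $\delta_1$, (4.3) follows from the concavity of $t^\theta$ and from $|\Delta^k|\le C\delta^\kappa$.

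It remains to show that $z^{k+1}$ is good. The step changes $\log\psi(\zeta,F(\pi z))$ by at most $C\delta^{-\kappa/4}|\Delta^k|\le C\delta^{3\kappa/4}$. This suffices if $\Phi/\psi\le1+\eta$ at $z^k$. Otherwise, (4.1) and (4.4) give $|G|\ge c\delta^{-\kappa}$. Then $\log\Phi$ decreases by at least $c\delta^{-\kappa}|\Delta^k|$, so $\Phi/\psi$ decreases. □

Fix a unit vector $\nu\in K$. We call $h(x)=\langle x,\nu\rangle$ the *height* of $x$, and write $h(\zeta)=h(\pi\zeta)$. On $D$, define
$$X_0=\nabla_\zeta\log\psi(\zeta,\nu),\qquad p=\nabla_y\log\psi(\zeta,\nu),\qquad L=P_\zeta\pi^T,\qquad B=\pi L.$$
Then $\langle p,\nu\rangle=a$, and $B$ is symmetric and positive definite. If $F(\pi\zeta)=g\nu$ and $F'(\pi\zeta)=gJ$, with $g>0$, then
$$X_F(\zeta)=X_0+LJ^Tp. \tag{4.5}$$

We say that $F$ is *vertical* at a given height if $F=g(h)\nu$ near that height, with $g>0$ and $g'\ge\omega_0g$. In this case $X_F=X_0+a(g'/g)L\nu$. We fix $\omega_0$ so large that, at such heights,
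$$|X_F|>2,\qquad\langle\pi X_F,\nu\rangle\ge c|X_F|. \tag{4.6}$$

We say that $F$ *ends at $t$* if it vanishes for $h\le t$, maps $U\cap\{h>t\}$ into $K$, and is a positive constant multiple of $e^{-1/(h-t)}\nu$ for $h$ slightly above $t$.

**LEMMA 4.4.** *Let $u:D_0\to\mathbb R^n$ be smooth, with $\langle u,p\rangle=\langle u,B\nu\rangle=0$. Suppose that an orbit of $-Lu$ in $D_0$ leads from $\zeta_*$ to $\zeta^\sharp$ in time $\ell>0$. For every $\varepsilon>0$ there are a point $\zeta'$ and a $C^\infty$ operator $H$, monotone on $U$ and ending at some $t'$, such that:*

(i) *an orbit of $-X_H$ in $D_0$ leads from $\zeta_*$ to $\zeta'$, and along it $|X_H|>2$ and $\langle\pi X_H,\nu\rangle>0$;*

(ii) *$|\zeta'-\zeta^\sharp|\le\varepsilon$ and $t'<h(\zeta')\le t'+\varepsilon$;*

(iii) *$H$ is vertical at all heights above $t'$ outside a compact subinterval of $(h(\zeta'),h(\zeta_*))$, and $|H'|+|H''|\le C|H|^{1-\kappa/4}$ on $U$.*

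*Proof.* We first choose the orbit. Let $\chi:[0,\ell]\to[0,1]$ be smooth, zero near the endpoints, and equal to $1$ outside a set of small measure. Solve
$$\frac{d\zeta}{d\tau}=-\frac{X_0}\Lambda-Lv,\qquad v=s\nu+\chi(\tau)u,\qquad\zeta(0)=\zeta_*, \tag{4.7}$$
where $s>0$ is chosen small and then $\Lambda$ is chosen large. The solution stays in $D_0$ and ends at a point $\zeta'=\zeta(\ell)$ within $\varepsilon$ of $\zeta^\sharp$.

Since $\langle Bv,\nu\rangle=s\langle B\nu,\nu\rangle$, the height has negative derivative. We therefore use $t=h$ as the parameter, writing $x(t)=\pi\zeta$ and $\dot x=dx/dt$. As $\langle Bv,v\rangle\ge s^2\langle B\nu,\nu\rangle$, for large $\Lambda$ we have
$$\omega(t):=\frac\Lambda a\langle v,\dot x\rangle\ge\frac{\Lambda s}{2a}\ge\omega_0,\qquad\langle\pi(X_0+\Lambda Lv),\nu\rangle>2.$$

Near the endpoints, $\omega=\Lambda s/a$. Extend $\omega$ upward as a constant. Extend it smoothly down to a height $t'$ satisfying (ii), so that $\omega\ge\omega_0$ and $\omega=(t-t')^{-2}$ near $t'$. Let $g>0$ solve $g'=\omega g$ for $t>t'$, and put $g=0$ for $t\le t'$.

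We will arrange that $H=g\nu$ and $H'=gJ$ along the curve, where
$$J\dot x=\omega\nu,\qquad J^Tp=\Lambda v. \tag{4.8}$$
By (4.5) and (4.7), this gives (i).

*A first approximation.* Let $f(t)\in[0,1]$ be smooth, compactly supported in $(h(\zeta'),h(\zeta_*))$, and positive on the support of $\chi$. Along the curve, put $S=I-\nu p^T/a$ and $T=I-\dot x\nu^T$. With $t=h(x)$, define
$$H_0(x)=g(t)\big[\nu+\mu f(t)^2S(t)(x-x(t))\big].$$
Then $H_0'/g=\omega\nu\nu^T+\mu f^2ST+\mu f\,r(x)\nu^T$, where $r$ is bounded on $U$ and vanishes on the curve. For $\xi=\xi_0+\xi_1\nu$ with $\xi_0\perp\nu$, we have $\langle\xi_0,ST\xi_0\rangle=|\xi_0|^2$. So, for small $\mu>0$,
$$\frac{\langle\xi,H_0'\xi\rangle}g\ge\omega\xi_1^2+\mu f^2|\xi_0|^2-C\mu\big(f|\xi_0||\xi_1|+\xi_1^2\big)\ge\tfrac12\big(\omega\xi_1^2+\mu f^2|\xi_0|^2\big).$$

Thus $H_0$ is monotone on $U$. The matrix $J_0=\omega\nu\nu^T+\mu f^2ST$ has positive definite symmetric part where $f>0$. Since $T\dot x=0$ and $S^Tp=0$, it satisfies the first equation of (4.8) everywhere and the second where $\chi=0$.

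*The required Jacobian.* The matrix $J_1=\Lambda\nu v^T/a$ solves (4.8), so these equations are consistent. They prescribe the positive values $\langle\dot x,J\dot x\rangle=\omega$ and $\langle p,Jp\rangle=\Lambda sa$.

If $\dot x$ and $p$ are independent, complete them to a basis. In this basis, (4.8) fixes the first column and the second row of the bilinear form of $J$. The free entries can be chosen to make its symmetric part diagonal and positive. If $\dot x$ and $p$ are parallel, only the first row and column are fixed, and it suffices to make the remaining block large.

Hence, at each $t_0$, (4.8) has a solution $J^*$ with positive definite symmetric part. It extends to nearby $t$ as
$$J_1(t)+\Pi_{p(t)}\big(J^*-J_1(t_0)\big)\Pi_{\dot x(t)},$$
where $\Pi_e$ is the orthogonal projector onto $e^\perp$. All the conditions on $J$ are convex. A partition of unity therefore gives a smooth solution $J(t)$ that has positive definite symmetric part on $\{f>0\}$ and equals $J_0$ outside a compact subset of $\{f>0\}$.

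*The correction.* We use a standard logarithmic cutoff. Let $\chi_N:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near zero, supported in $[0,1/N]$, and such that $|\varrho\chi_N'(\varrho)|\le1/N$. Set
$$H(x)=H_0(x)+g(t)\,\chi_N(|x-x(t)|)\,(J(t)-J_0(t))(x-x(t)).$$
Since $(J-J_0)\dot x=0$, on the support of the added term we have
$$H'/g=(1-\chi_N)J_0+\chi_NJ+O(1/N).$$
So $H$ is monotone on $U$ for large $N$, and it has the required values and Jacobians along the curve. Finally, $H/g$ is uniformly close to $\nu$ on $U\cap\{h>t'\}$ when $\mu$ is small and $N$ is large. Hence $H$ ends at $t'$ and satisfies (iii). □

*Proof of Theorem 4.1.* Shrink $D_0$ so that the span of $p$ and $B\nu$ has constant dimension. Since $n\ge3$, we can take a smooth nonvanishing field $u$ orthogonal to this span. As $\pi Lu=Bu\ne0$, there are nonempty open sets $N_0,N_1\subset D_0$ such that the flow of $-Lu$ carries $N_0$ onto $N_1$ within $D_0$, and
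$$\operatorname{dist}(\pi N_0,\pi N_1)>0.$$
The flow of $Lu$ carries $N_1$ back onto $N_0$. Indices of these sets are read modulo $2$.

We will use two consequences of Lemma 4.3. Suppose that iterations $k,\dots,l-1$ are regular and occur at vertical heights. Then (4.3) and (4.6) give
$$\sum_{i=k}^{l-1}|\zeta^{i+1}-\zeta^i|\le C_0\big(h(\zeta^k)-h(\zeta^l)+\Phi_k^\theta\big)+\Phi_k^\theta,\qquad h(\zeta^l)\le h(\zeta^k)+\Phi_k^\theta, \tag{4.9}$$
where $C_0$ is independent of $F$. The second inequality needs only $\langle\pi X_F,\nu\rangle\ge0$ in place of verticality.

Suppose next that $F$ ends at $t$ and all iterations are regular. The sequence is then bounded, its limit points are stationary, and $|\nabla\Phi(z^k)|\ge\Phi_k$. Hence
$$\Phi_k\to0,\qquad\sigma^k\to0,\qquad h(\zeta^k)\to t. \tag{4.10}$$

We construct an initial point $z^0$ and small operators $F_j$, monotone on $U$ and ending at heights $t_j$, with the following property: *for $F_j$, all iterations are regular, and $z^k$ converges to a point $\zeta_j\in N_j$ of height $t_j$.*

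*Step 1: the first operator.* Take $\zeta^0\in N_0$ and $t_0$ slightly below $h(\zeta^0)$. For a small positive multiple $y$ of $\nu$, choose $z^0=\zeta^0+\sigma^0$ by Lemma 4.2(i). Let $F_0$ vanish for $h\le t_0$. For $h>t_0$, let it be the multiple of $e^{-1/(h-t_0)}\nu$ for which $F_0(x^0)=y$.

If $y$ is small enough, $F_0$ is small and $z^0$ is good. Induction with (4.9) keeps $\zeta^k$ at vertical heights, in an arbitrarily small neighborhood of $\zeta^0$, and bounds the total length. Together with (4.10), this gives the required property.

*Step 2: the next operator.* Given $F_j$, apply Lemma 4.4 at $\zeta_*=\zeta_j$, using $u$ or $-u$ so that $\zeta^\sharp\in N_{j+1}$. Take $\varepsilon$ so small that all points of $Z$ within $(3C_0+3)\varepsilon$ of $\zeta^\sharp$ lie in $N_{j+1}$. This gives $H$, $\zeta'$, and $t_{j+1}=t'$.

Let $\varepsilon_1\le2^{-j}$ be a small tolerance, depending on $H$ and $F_j$. In the sequence generated for $F_j$, choose $k_j$ larger than the previously chosen indices and such that
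$$|\zeta^{k_j}-\zeta_j|+|\sigma^{k_j}|\le\varepsilon_1,\qquad\Phi_{k_j}^\theta\le\varepsilon_1.$$
The finitely many iterates, trial points, and points $\zeta^k$ that occur up to this index have heights above $t_j$. Take a small $\varepsilon_2\le\varepsilon_1$ such that they all lie above $t_j+2\varepsilon_2$. Define
$$F_{j+1}=F_j+\delta\bar\chi(h)H,$$
where $\bar\chi$ is a smooth cutoff that equals $1$ below $t_j+\varepsilon_2$ and $0$ above $t_j+2\varepsilon_2$.

For small $\varepsilon_2$, the operator $F_j$ satisfies the derivative bound of (4.2) with a factor $1/2$ below $t_j+2\varepsilon_2$. For small $\delta$, so does $\delta H$. Between $t_j$ and $t_j+\varepsilon_2$, both are vertical and are positive multiples of $\nu$. Where $\bar\chi$ varies, the added term is an arbitrarily small $C^2$ perturbation.

It follows that, for small $\delta$, the operator $F_{j+1}$ is small, is monotone on $U$, and ends at $t_{j+1}$. It is vertical for $|h-t_j|\le2\varepsilon_1$, and it equals $\delta H$ below $t_j$. We also require $\|F_{j+1}-F_j\|_{C^j(U)}\le2^{-j}$.

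*Step 3: the new sequence.* The implementation is deterministic and local, so the iterates up to index $k_j$ are unchanged. We follow the later ones in three stages. In each stage, the estimates keep $\zeta^k$ in $D_0$ with $|X_{F_{j+1}}(\zeta^k)|>2$, so regularity persists by induction.

By (4.9), $\zeta^k$ stays within $C\varepsilon_1$ of $\zeta_j$ up to the first index $l$ with $h(\zeta^l)<t_j-2\varepsilon_1$. Such an index exists by (4.10).

From then on, while $\zeta^k$ is near the orbit of Lemma 4.4(i), its height stays below $t_j$, where $X_{F_{j+1}}=X_H$. So (4.3) is an Euler scheme for the smooth field $-X_H$. Its steps satisfy $\tau_k\le\varepsilon_1$, and its total perturbation is at most $\varepsilon_1$. By Gronwall's inequality, $\zeta^k$ follows the orbit with error at most $C_H\varepsilon_1$, where $C_H$ does not depend on $\varepsilon_1$, $\varepsilon_2$, or $\delta$. By (4.10), the times $\sum\tau_k$ reach the end of the orbit. Hence some $\zeta^k$ lies within $C_H\varepsilon_1$ of $\zeta'$.

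For small $\varepsilon_1$, (4.9) keeps all subsequent iterates at vertical heights and bounds their total length by $(3C_0+1)\varepsilon$. They converge to a point $\zeta_{j+1}\in N_{j+1}$, whose height is $t_{j+1}$ by (4.10). This completes the induction.

*Step 4: the limit.* The operators $F_j$ converge on $U$, with all derivatives, to a monotone operator $F_\infty$. We may choose the cutoff heights $t_j+2\varepsilon_2$ to be decreasing in $j$. Then $F_\infty$ and $F_j$ generate the same iterates up to index $k_j$.

The resulting sequence is bounded, $\Phi_k\to0$, and $\operatorname{dist}(x^{k_j},\pi N_j)\le2^{-j}$. Therefore $\{x^k\}$ does not converge.

It remains to extend the operator. Since $\delta_1$ is small, all points where it is evaluated lie in an open ball $U'$ whose closure is contained in $U$. Let $\chi$ be a smooth cutoff, compactly supported in $U$ and equal to $1$ near $\overline{U'}$. Let $V$ be a smooth convex function that vanishes on $U'$ and has positive definite Hessian outside $\overline{U'}$. For large $\Lambda$, the operator $F=\chi F_\infty+\Lambda\nabla V$ is monotone on $\mathbb R^n$. It agrees with $F_\infty$ on $U'$, so it generates the same sequence. □

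## 5. Final remarks.

The usual tests for a merit function are that its stationary points be solutions and that its level sets be bounded. For subanalytic reformulations on domains of dimension at least three, Theorem 4.1 shows that no further requirement on $\varphi$ can guarantee convergence of gradient-type methods for all smooth monotone operators. Theorem 3.1 shows that the obstacle disappears in the class $C^\infty$. It also shows that the bounds needed for the compactification in [3] can be dispensed with.

Theorem 3.1 is an existence result. We prove no rate of convergence, and the function constructed is far too flat to be recommended for computation. In Theorem 4.1, the operator and the initial point depend on the reformulation and on the implementation. The theorem makes no claim about typical problems or specially chosen initial points.

We have not treated nonmonotone line searches, bound-constrained reformulations such as those in section 3 of [3], or merit functions that use derivatives or several values of $F$. We also do not know whether the obstruction persists in dimension two.
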